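# Models in which every penalised likelihood fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution known to belong to a set $C$ is to be estimated from an i.i.d. sample. Maximum likelihood may fail at this task, and the usual repair is to subtract a penalty or to maximise over a sieve. We show that this repair is not always available. There is a compact set $C$ of strictly positive distributions on a countable alphabet on which a simple estimator converges at rate $n^{-1/2}$ in Hellinger distance, while every penalised or sieve maximum likelihood estimator over $C$ is inconsistent at some member of $C$. We also determine how large such a set must be. With $N(\delta)$ the Hellinger covering number, uniformly consistent penalties always exist if $\log\log N(\delta)=o(\delta^{-2})$, and need not exist if $\log\log N(\delta)=O(\delta^{-2})$. Under polynomial entropy, some penalty attains the Le Cam–Birgé rate, with no condition on brackets or likelihood ratios.

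## 1 Introduction

The setting is density estimation in a correctly specified model. Observations $X_1,\dots,X_n$ are drawn independently from an unknown member $P$ of a given set $C$, and we want to recover $P$ in Hellinger distance. Many methods do so by maximising

$$\sum_{i=1}^n\log q(X_i)-\mathrm{pen}_n(Q)$$

over $Q\in C$, where $q$ is the density of $Q$. The zero penalty gives maximum likelihood. A penalty that is infinite outside a subset gives the method of sieves [9]. Other choices give maximum a posteriori estimators and two-part minimum description length (MDL) estimators.

The zero penalty can fail, but in the familiar examples another penalty works. We ask *whether, in every model that can be estimated at all, some choice of penalties estimates it*. The penalty may depend in any way on the model and the sample size, though not on the observations.

The answer is no. We construct a model in which counting symbols gives the parametric rate, and in which every sequence of penalties is inconsistent. We then show that the phenomenon needs a very large model. A penalised likelihood can match estimators built from tests up to a term of order $(\log\log N)/n$ in squared distance, where $N$ is the size of a fine net. This term cannot be removed.

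**Prior work.** Maximum likelihood can be inconsistent [1, 12] or converge too slowly [7]. Its difficulties, including those that remain after discretising the model, motivated estimators built from tests [5, 6, 11] and $\rho$-estimators [2]. The tests attain a rate determined by Hellinger metric entropy alone. The negative examples in this literature concern plain maximum likelihood or particular modifications of it.

Positive results for penalised and sieve likelihood assume more than metric entropy. They use Kullback–Leibler approximation, bracketing, or control of likelihood ratios [3, 4, 17]. The recent result of Kaji [10] allows unbounded ratios but retains a regularity condition on them. We know of no earlier model in which all penalties are shown to fail, and no earlier proof that metric entropy alone suffices for one of them to succeed. In multiclass classification there are classes on which all proper learners fail [8]. Our obstruction is different, since our successful estimator takes values in $C$.

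The idea of the construction comes from Ryabko [15]. He splits a Bernoulli measure into pieces, one for each sequence, and averages over that measure to show that every weighting of the pieces is too costly. This defeats all Bayesian predictors when the data come from outside the class, and he remarks that MDL appears to fail there too. For data from inside the class, he proved that some Bayesian predictor is always asymptotically optimal [14, 16]. We show that splitting remains costly inside the model when weighted likelihoods are maximised rather than added. The cost of a single split is the familiar gap between prefix and a priori complexity [13]. Our positive result adapts the greedy covering by likelihood-ratio bands of [14, 16].

## 2 Preliminaries

A model $C$ is a set of distributions with fixed densities with respect to a common measure. Logarithms are natural unless a base is shown. The Hellinger distance is defined by $h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. We write $N(\varepsilon)$ for the least number of closed $h$-balls of radius $\varepsilon$, centred in $C$, that cover $C$.

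A *weight* is a bounded function $w:C\to[0,\infty)$ that is not identically zero. It corresponds to the penalty $-\log w$, and need not be summable. The *score* of $Q$ is $w(Q)\prod_{i\le n}q(X_i)$. A *maximiser* is a member of $C$ with the largest score. A *near-maximiser* is one whose score is at least $2^{-n}$ times the supremum.

We use two elementary inequalities. Since $h^2(P^n,Q^n)\le nh^2(P,Q)$, every event $A$ satisfies

$$P^n(A)\le 2Q^n(A)+4nh^2(P,Q).\tag{1}$$

Next, let two disjoint events have probabilities $p>q>0$, and let $S_1,S_2$ be their counts in $n$ independent trials. Markov's inequality applied to $(p/q)^{(S_2-S_1)/2}$ gives

$$\Pr(S_1\le S_2)\le e^{-n(\sqrt p-\sqrt q)^2}.\tag{2}$$

For $b\in\{0,1,2\}$, let $q_b$ be the distribution on $\{0,1,2\}$ that gives probability $1/2$ to $b$ and $1/4$ to each other symbol. For $b\ne c$,

$$q_b\le 2q_c,\qquad h^2(q_b,q_c)=(1/\sqrt2-1/2)^2>2/49.\tag{3}$$

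Section 4 also uses the following theorem of Le Cam and Birgé [5, 6, 11]. There is an absolute constant $c_0$ such that, if $n\varepsilon^2\ge1$ and $N(\varepsilon)\le e^{n\varepsilon^2}$, then some estimator $\tilde P$ satisfies

$$\sup_{P\in C}P^n\big(h(\tilde P,P)>c_0\varepsilon\big)\le e^{-n\varepsilon^2}.\tag{4}$$

## 3 Main result

**Theorem 1.** *There is a Hellinger-compact set $C$ of strictly positive distributions on a countable alphabet with the following properties.*

1. *An estimator $\tilde P_n$ with values in $C$ satisfies $E_P\,h^2(\tilde P_n,P)\le120/n$ for all $P\in C$ and all $n$.*
2. *For every $n$ and every weight there is $P\in C$ under which, with probability at least $1/400$, all near-maximisers are at distance more than $1/7$ from $P$.*
3. *For every sequence of weights $(w_n)$ there is a single $P\in C$ for which the bound in part 2 holds for infinitely many $n$. Moreover, $P$-almost surely there are infinitely many $n$ at which all near-maximisers are at distance more than $1/7$ from $P$.*

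**Remark 1 (Countable models).** Part 3 is impossible for a countable model. There, with any fixed positive summable weight, the maximiser almost surely equals the true distribution from some $n$ on [4].

**Remark 2 (Unbounded weights).** In the model below, the likelihood of each sample is bounded away from zero over $C$. An unbounded weight would therefore make the supremum of the scores infinite on every sample, so nothing is lost by excluding such weights.

We first describe the construction informally. Toss a fair coin $d$ times, with $d$ uniform on $\{1,\dots,m\}$. Split this distribution into its sequences: the piece indexed by $x\in\{0,1\}^m$ outputs a prefix of $x$ of random length. The coin is the average of the pieces. So if weighted likelihoods are added, a total weight of one suffices for the pieces to match it.

If weighted likelihoods are maximised, each string of length $d$ needs a single piece of weight $2^{-d}$. Each length then has a separate cost, and the total weight is of order $m$. Splitting every piece once more produces many pieces above a common weight threshold, with number times threshold again of order $m$. We arrange for these to outscore the original distribution on its own data.

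We thus get three families, each of which must keep up with the preceding one in a cycle. Going round the cycle multiplies the required weight by a large factor, so one family must lose. Finally, we place the whole construction in an event of probability about $1/n$. It then hardly affects the Hellinger distance, but one observation from it can decide the maximiser.

The following lemma is the cycle.

**Lemma 1.** *For every integer $K\ge1$ there are a finite set $Z$ and a family $G$ of at most $2^{193K^3}$ distributions on $Z$, divided into three nonempty types $G_0,G_1,G_2$, with these properties.*

*(a) Each $g\in G$ has a name: a point to which $g$ gives probability $1/4$ and every other member gives probability zero.*

*(b) For any weight $w$ on $G$, put*

$$F_b(z)=\max_{g\in G_b}w(g)g(z),\qquad \Lambda_b=\{z:\ F_c(z)>KF_b(z)\text{ for some }c\ne b\}.$$

*Then $g(\Lambda_b)\ge1/32$ for some $b$ and some $g\in G_b$.*

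*Proof.* Let $m=96K^3$, and let $T$ be the set of binary strings of lengths $1,\dots,m$. Define distributions on $T$ by

$$\beta(u)=\frac{2^{-|u|}}m,\qquad \pi_x(u)=\frac1m\mathbf 1\{u\text{ is a prefix of }x\},\quad x\in\{0,1\}^m.$$

For each $x\in\{0,1\}^m$ take a further copy $\{x\}\times T$ of $T$. Write $\beta^x$ and $\pi^x_y$ for the copies of $\beta$ and $\pi_y$ on it.

For $1\le s\le2m$ put $k_s=3K^32^s$. Let $Z_0$ consist of all pairs $(s,\omega)$, where $\omega=(\omega_{xy})_{x,y\in\{0,1\}^m}$ has entries in $\{1,\dots,k_s\}$. Let $\lambda$ choose $s$ uniformly, and then the entries independently and uniformly. Define the distributions

$$\lambda_{xy}(s,\omega)=k_s\,\lambda(s,\omega)\,\mathbf 1\{\omega_{xy}=1\}.$$

The set $Z$ is the disjoint union of $Z_0$, $T$, the copies of $T$, and one name for each distribution below. With $\nu$ denoting the point mass at the corresponding name, put

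$$\begin{aligned}
g_\circ&=\tfrac14(2\lambda+\beta+\nu_\circ)&&\text{(type 0)},\\
g_x&=\tfrac14(\lambda+\pi_x+\beta^x+\nu_x)&&\text{(type 1)},\\
g_{xy}&=\tfrac14(\lambda+\pi^x_y+\lambda_{xy}+\nu_{xy})&&\text{(type 2)}.
\end{aligned}$$

There are $1+2^m+4^m\le2^{193K^3}$ of them, and (a) holds.

Suppose (b) fails for some weight, with values $w_\circ,w_x,w_{xy}$. Every member of $G$ is positive on $Z_0$. So $w_\circ=0$ would give $Z_0\subset\Lambda_0$ and $g_\circ(\Lambda_0)\ge1/2$. We may therefore rescale to $w_\circ=1$.

*The first split.* Call $u\in T$ covered if some extension $x$ of $u$ has $w_x\ge2^{-|u|}/K$. If $u$ is not covered, then

$$F_1(u)<\frac{2^{-|u|}}{4mK}=\frac{F_0(u)}K,$$

so $u\in\Lambda_1$. Each prefix of $x$ has $g_x$-probability $1/(4m)$, and $g_x(\Lambda_1)<1/32$. Hence every $x$ has at least $m/2$ covered prefixes. Let $r(d)$ be the number of covered strings of length $d$. Averaging over a uniformly random $x$ gives

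$$\sum_{d=1}^m2^{-d}r(d)\ge m/2.$$

Let $d(x)$ be the least $d\in\{1,\dots,m\}$ with $w_x\ge2^{-d}/K$, and let $I$ be the set of $x$ for which such a $d$ exists. Then $r(d)\le\#\{x\in I:d(x)\le d\}$. Summing a geometric series for each $x$, we obtain

$$\Sigma:=\sum_{x\in I}2^{-d(x)}\ge m/4.\tag{5}$$

*The second split.* Fix $x\in I$. Call $(x,u)$ covered if some extension $y$ of $u$ has $w_{xy}\ge K^{-2}2^{-d(x)-|u|}$. If it is not covered, then

$$F_2(x,u)<\frac{2^{-d(x)-|u|}}{4mK^2}\le\frac{w_x2^{-|u|}}{4mK}=\frac{F_1(x,u)}K,$$

so $(x,u)\in\Lambda_2$. Let $r_x(i)$ count the covered $(x,u)$ with $|u|=i$, and put $r_x(i)=0$ for $i\notin\{1,\dots,m\}$. Since $g_{xy}(\Lambda_2)<1/32$ for every $y$, the same averaging gives

$$\sum_i2^{-i}r_x(i)\ge m/2.\tag{6}$$

For $1\le s\le2m$ define

$$f(s)=2^{-s}\sum_{x\in I}r_x(s-d(x)).$$

We have $f(s)\le\Sigma$, because $r_x(i)\le2^i$. By (6), $\sum_sf(s)\ge m\Sigma/2$. The terms smaller than $\Sigma/8$ contribute at most $m\Sigma/4$ to this sum. Thus at least $m/4$ values of $s$ satisfy

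$$f(s)\ge\Sigma/8\ge m/32=3K^3,$$

where we used (5). For each such $s$, the covered pairs counted in $f(s)$ have distinct extensions. So at least $k_s$ pairs $(x,y)$ have $w_{xy}\ge K^{-2}2^{-s}$.

*Closing the cycle.* Under $\lambda$, the index $s$ takes one of these values with probability at least $1/8$. Given such an $s$, one of those pairs has $\omega_{xy}=1$ with probability at least $1-(1-1/k_s)^{k_s}>1/2$. At any such point $z=(s,\omega)$,

$$F_2(z)\ge\tfrac14K^{-2}2^{-s}k_s\lambda(z)=\tfrac34K\lambda(z)>\tfrac12K\lambda(z)=KF_0(z).$$

Therefore $g_\circ(\Lambda_0)\ge\frac12\cdot\frac18\cdot\frac12=\frac1{32}$, a contradiction. ∎

*Proof of Theorem 1.* We first make the distributions of Lemma 1 positive. Replace each $g$ by $(1-\sigma)g+\sigma U$, where $U$ is uniform on $Z$. It suffices to consider weights with $\max w=1$, and these form a compact set. For each of them, the finitely many strict inequalities that witness (b) remain true in a neighbourhood of $(w,\sigma=0)$.

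By compactness, one $\sigma\in(0,1/10]$ works for all weights. For the resulting *smoothed family*, (b) holds with $1/32$ replaced by $0.9/32>1/36$. Each member gives probability at least $9/40$ to its own name, and at most $1/10$ to all other names together.

*The model.* We choose smoothed families $G^{(1)},G^{(2)},\dots$ on disjoint sets $Z^{(1)},Z^{(2)},\dots$ by induction. Let $\rho_j\ge2$ be an integer bounding all ratios $g(z)/g'(z)$ with $g,g'\in G^{(i)}$, $z\in Z^{(i)}$ and $i<j$. Let $G^{(j)}$ be the smoothed family with parameter

$$K_j=(2\rho_j)^{2^j}.$$

A parameter is a sequence $\theta=(b,g_1,g_2,\dots)$ with $b\in\{0,1,2\}$ and $g_j\in G^{(j)}_b$ for all $j$. We call $b$ its type. On the disjoint union of $\{0,1,2\}$ and the sets $Z^{(j)}$, put

$$P_\theta=\tfrac12q_b+\sum_{j\ge1}2^{-j-1}g_j,$$

and let $C$ be the set of all $P_\theta$. The map $\theta\mapsto P_\theta$ is injective and is continuous in the product topology, so $C$ is compact. By (3), members of different types are at distance more than $1/7$.

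*Part 1.* Let $\tilde b$ be the most frequent of the symbols $0,1,2$. Let $\tilde g_j$ be the member of $G^{(j)}_{\tilde b}$ whose name is most frequent. Ties are broken in a fixed order, and $\tilde P_n$ is the corresponding member of $C$. By (2),

$$\Pr(\tilde b\ne b)\le2e^{-n/49}\le40/n.$$

Comparing the name of $g_j$ with all other names in $Z^{(j)}$ together, (2) also gives

$$\Pr(\tilde b=b,\ \tilde g_j\ne g_j)\le e^{-n2^{-j}/80}.$$

Consequently,

$$E\,h^2(\tilde P_n,P_\theta)\le\frac{40}n+\sum_{j\ge1}2^{-j-1}e^{-n2^{-j}/80}\le\frac{40}n+\int_0^\infty e^{-nt/80}\,dt=\frac{120}n.$$

*Part 2.* Fix $n$ and a weight $w$, and choose $j$ with $2^{j-1}\le n<2^j$. The function

$$\bar w(g)=\sup\{w(P_\theta):\ g_j=g\}$$

is a weight on $G^{(j)}$. Form $F_c$ and $\Lambda_c$ from it, and choose $b$ and $g^*\in G^{(j)}_b$ with $g^*(\Lambda_b)\ge1/36$.

Let $E_n$ be the event that exactly one observation falls in $\bigcup_{i\ge j}Z^{(i)}$, and that this observation $z$ belongs to $\Lambda_b$. For *every* $\theta$ with $g_j=g^*$,

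$$P_\theta^n(E_n)=n2^{-j-1}g^*(\Lambda_b)(1-2^{-j})^{n-1}\ge\frac1{4\cdot36\,e}>\frac1{400}.\tag{7}$$

On $E_n$, the likelihood of the other $n-1$ observations ranges, over all of $C$, within an interval $[L,\rho_j^nL]$ with $L>0$. Every score of type $b$ is thus at most $2^{-j-1}F_b(z)\rho_j^nL$. For some $c\ne b$, the supremum of the scores of type $c$ is at least

$$2^{-j-1}F_c(z)L>2^{-j-1}K_jF_b(z)L\ge2^n\cdot2^{-j-1}F_b(z)\rho_j^nL.$$

So no near-maximiser has type $b$, which proves part 2.

*Part 3.* Apply part 2 at $n_j=2^{j-1}$ with the weight $w_{n_j}$, obtaining $b_j$ and $g_j^*$. Some $b$ equals $b_j$ for all $j$ in an infinite set $J$. Choose $\theta$ of type $b$ with $g_j=g_j^*$ for all $j\in J$. By (7), $P_\theta^{n_j}(E_{n_j})>1/400$ for all $j\in J$.

The event that infinitely many of these $E_{n_j}$ occur has probability at least $1/400$. It is invariant under finite permutations of the observations, so by the Hewitt–Savage zero–one law it has probability one. ∎

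## 4 How large a counterexample must be

The families in Lemma 1 are exponentially large in $K$, and $K$ is exponentially large in $n$. The next theorem shows that both exponentials are needed.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Let $C$ be any model, and let $0<\delta\le\varepsilon$ satisfy*

$$n\varepsilon^2\ge1,\qquad N(\varepsilon)\le e^{n\varepsilon^2},\qquad N(\delta)\le\exp\big(e^{n\varepsilon^2}\big).$$

*Then there is a finitely supported weight such that, under every $P\in C$, all maximisers lie within $c_1\varepsilon$ of $P$ with probability at least $1-e^{-n\varepsilon^2}-4n\delta^2$.*

The proof makes the maximiser follow a given estimator. We start with equal weights on a net, and raise the weight of any distribution that is too often outscored by candidates far from that estimator. Each increase may cause new errors for other distributions. A potential function shows that the process nevertheless stops.

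**Lemma 2.** *Let $P_1,\dots,P_M$ have densities $p_1,\dots,p_M$, and let the events $A_i$ satisfy $P_i(A_i^c)\le\alpha$, where $\alpha>0$. There are positive numbers $w_1,\dots,w_M$ such that, for each $i$, the following holds with $P_i$-probability at least $1-(16\lceil\log_2M\rceil+3)\alpha$: the observation $x$ lies in $A_i$, the maximum of $w_jp_j(x)$ is positive, and $x\in A_j$ for every $j$ attaining it.*

*Proof.* For the current weights put

$$F=\max_iw_ip_i\mathbf 1_{A_i},\qquad B=\max_iw_ip_i\mathbf 1_{A_i^c},\qquad W=\sum_iw_i,\qquad \Phi=\int\min(F,2B).$$

Then $\int B\le\alpha W$, and so $\Phi\le2\alpha W$. The required conclusion holds on $A_i\cap\{F>B\}$.

Let $\ell=\lceil\log_2M\rceil$, and start with all $w_i=1$. For $\tau=2^a$ with $a=0,\dots,\ell-1$, define

$$E(i,\tau)=A_i\cap\{F\le B\}\cap\{\tau p_i\le B<2\tau p_i\}.$$

As long as some pair has $P_i(E(i,\tau))>16\alpha$, reset $w_i$ to $4\tau$ and recompute everything.

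Consider one such step. On $E(i,\tau)$ we had $w_ip_i\le F\le B<2\tau p_i$, so the old $w_i$ was less than $2\tau$. Hence $W$ increases by an amount between $2\tau$ and $4\tau$, and neither $F$ nor $B$ decreases anywhere.

On $E(i,\tau)$, the integrand of $\Phi$ was at most $B$ and becomes at least $2B$, where $B$ denotes the old value. Since $B\ge\tau p_i$ there, $\Phi$ increases by at least $16\alpha\tau$. This is at least $4\alpha$ times the increase of $W$. Thus at all times

$$4\alpha(W-M)\le\Phi\le2\alpha W,$$

which gives $W\le2M$. Each step adds at least $2$ to $W$, so the process stops.

At the end, on $A_i\cap\{F\le B\}$ we have $B\ge w_ip_i\ge p_i$. This set is therefore contained in the union of the $\ell$ sets $E(i,\tau)$ and the set $\{B\ge2^\ell p_i\}$. Each of the former has $P_i$-probability at most $16\alpha$. The latter has $P_i$-probability at most $2^{-\ell}\int B\le2\alpha$. Adding $P_i(A_i^c)\le\alpha$ completes the proof. ∎

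*Proof of Theorem 2.* Put $u=n\varepsilon^2$. By (4) at radius $3\varepsilon$, some estimator $\tilde P$ is within $3c_0\varepsilon$ of the truth except with probability $\alpha=e^{-9u}$.

Take a $\delta$-net $Q_1,\dots,Q_M$ in $C$ with $M=N(\delta)$. Apply Lemma 2 to the distributions $Q_i^n$ and the events $A_i=\{h(\tilde P,Q_i)\le3c_0\varepsilon\}$, and give weight zero to the rest of $C$. Since $\log M\le e^u$ and $u\ge1$,

$$16\lceil\log_2M\rceil+3\le31e^u.$$

By the triangle inequality, under $Q_i$ all maximisers are within $6c_0\varepsilon$ of $Q_i$, except with probability $31e^{-8u}$.

For $P\in C$ choose $Q_i$ with $h(P,Q_i)\le\delta$. By (1), the exceptional event has $P^n$-probability at most $62e^{-8u}+4n\delta^2\le e^{-u}+4n\delta^2$. The theorem follows with $c_1=6c_0+1$. ∎

The doubly exponential condition in Theorem 2 is of the right order.

**Theorem 3.** *For all integers $1\le k\le n$ there is a model $C_{n,k}$ with at most $2^{193\cdot8^k}$ members and $N(n^{-1/2})\le3$ that has the following property. For every weight there is $P\in C_{n,k}$ under which, with probability at least $1/256$, all maximisers based on $n$ observations are at distance more than $\frac17\sqrt{k/n}$ from $P$.*

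*Proof.* Take the family of Lemma 1 with $K=2^k$, and a new symbol $*$ with point mass $\nu_*$. For $g\in G_b$ put

$$P_g=\frac k{2n}\,q_b+\frac1{2n}\,g+\Big(1-\frac{k+1}{2n}\Big)\nu_*.$$

Members of the same type satisfy $h^2\le1/(2n)$. Members of different types satisfy $h^2>k/(49n)$, by (3).

Given a weight, choose $g\in G_b$ with $g(\Lambda_b)\ge1/32$. Under $P_g$, the probability that exactly one observation lies in $Z$, and that it lies in $\Lambda_b$, is at least

$$\tfrac1{64}\big(1-\tfrac1{2n}\big)^{n-1}\ge\tfrac1{128}.$$

Given this, the expected number of observations in $\{0,1,2\}$ is $(n-1)k/(2n-1)\le k/2$. So with conditional probability at least $1/2$ there are at most $k$ of them. They then change ratios of scores by a factor of at most $2^k=K$, and no maximiser has type $b$. ∎

Call a sequence of weights *uniformly consistent* if, for every $\varepsilon>0$, the probability that maximisers exist and all lie within $\varepsilon$ of $P$ tends to one uniformly over $P\in C$.

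**Corollary 1.**

1. *If $\log N(\varepsilon)=O(\varepsilon^{-a})$ for some $a>0$, then some penalised likelihood estimator over a finite sieve in $C$ satisfies $\sup_{P\in C}E_P\,h^2(\hat P_n,P)=O(n^{-2/(2+a)})$.*
2. *If $\log\log N(\delta)=o(\delta^{-2})$ as $\delta\to0$, then a uniformly consistent sequence of weights exists.*
3. *There is a model with $\log\log N(\delta)=O(\delta^{-2})$ for which none exists.*

*Proof.* For part 1, apply Theorem 2 with $\delta=1/n$ and $\varepsilon$ a large multiple of $n^{-1/(2+a)}$. Its conditions hold for large $n$, and the risk is at most $c_1^2\varepsilon^2+e^{-n\varepsilon^2}+4/n$.

For part 2, fix $\varepsilon,t>0$ and put $\delta=\sqrt{t/n}$. The conditions of Theorem 2 hold for large $n$, and the error probability is at most $e^{-n\varepsilon^2}+4t$. Now let $\varepsilon$ and $t$ tend to zero sufficiently slowly with $n$.

For part 3, take $C=\bigcup_nC_{n,n}$, with disjoint sets $Z$ and common symbols $0,1,2,*$. Any two members of the same type with indices at least $\delta^{-2}$ are within $\delta$ of each other. Hence

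$$N(\delta)\le3+\sum_{n<\delta^{-2}}2^{193\cdot8^n},$$

as required. A sample that meets the $n$th set $Z$ has likelihood zero outside $C_{n,n}$. If $w_n$ does not vanish on $C_{n,n}$, the proof of Theorem 3 therefore applies unchanged. If it does vanish there, then under any member of $C_{n,n}$ all scores are zero with probability at least $1/3$. In that case every member of $C$ is a maximiser. ∎

## 5 Discussion

A correct model and an easy estimation problem do not guarantee that any penalty makes maximum likelihood consistent. The obstruction is the maximum itself: the pieces of a split distribution reproduce it when added, but cannot match it cheaply one at a time. On the other hand, this loss is only logarithmic in the number of candidates. For models of polynomial entropy, bracketing and likelihood-ratio conditions are therefore unnecessary for the existence of a good penalty. The penalty in Theorem 2 is derived from another estimator, and we make no claim that it is easy to compute.

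Theorem 1 concerns candidates in $C$ and penalties chosen before the data are seen. Both restrictions are needed. A penalty that depends on the data can imitate any estimator with values in $C$. Maximising the likelihood over all distributions on a countable alphabet gives the empirical distribution, which is consistent. We do not know whether sieves outside the model can always attain the minimax rate.

Two quantitative questions also remain. Our lower bounds use samples with exactly one rare observation, so they give only a constant failure probability at a fixed $n$. We do not know whether it can be made to tend to one. Also, Theorem 3 shows that the factor $\log M$ in Lemma 2 cannot be replaced by a constant, but it does not determine the best power of the logarithm.
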